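# Obtaining Maximally Diverse Tours in Asymmetric Metrics via Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Goswami, Karthik C. S., Tsai, Tsai and Yang asked whether diverse, approximately optimal traveling salesman tours can be computed in polynomial time. The extreme case, in which the tours must be disjoint, is Krarup's peripatetic salesman problem (PSP). We give a bicriteria answer that loses nothing in diversity, measured by the sum of pairwise Hamming distances. It holds for all distances that obey the triangle inequality, symmetric or not.

Given $n$ cities, an integer $k$ and a length $L$, we compute $k$ tours (repetitions allowed) that are at least as diverse as any $k$ tours of average length at most $L$. The algorithm is deterministic and polynomial in the input size and $k$. Each tour has length at most $28L+O(\mathrm{OPT})$, where $\mathrm{OPT}$ is the length of one shortest tour. If $k\le n/2$ for directed tours, or $k\le n/4$ for undirected tours, the bound becomes $L+O(\mathrm{OPT})$. There are two applications:

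- For all $k$ and $c\ge1$, we find $k$ tours that are $O(c)$-approximate and at least as diverse as any $k$ tours that are $c$-approximate.
- The PSP with triangle inequality, including its asymmetric version, has a constant-factor approximation for every feasible $k$. In the ranges of $k$ above, the error is only an additive $O(\mathrm{OPT})$ per tour.

The hidden constants are absolute, but large.

## 1 Introduction

A guard who repeats one shortest round is easy to evade, and a delivery service with one route is easy to disrupt. Both would prefer several short tours with little in common. Krarup [15] formalized the strictest version of this wish as the peripatetic salesman problem: find $k$ disjoint tours of least total length.

Gao et al. [8] proposed a more flexible formulation. The user fixes an approximation factor $c$ and asks for the most diverse $k$ solutions among the $c$-approximate ones. Patrolling tours were their motivating example, but their applications concern matchings, paths, spanning trees and matroid bases. They left tours as an open problem.

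For tours, it matters whether diversity is approximated or attained. A loss of $1+\epsilon$ in diversity allows every pair of tours to share about $\epsilon n$ edges, even when short disjoint tours exist. Such a guarantee says nothing about Krarup's problem. We therefore insist on **optimal diversity**, and relax only the length.

### 1.1 Our Contributions

Our main result (Theorem 6) reduces this task to finding a single tour. Given any tour, of length $\tau$, we match the diversity of the best $k$ tours of average length at most $L$. Each of our tours has length at most $28L+O(\tau)$. For $k\le n/2$ directed tours or $k\le n/4$ undirected tours, each has length at most $L+O(\tau)$. The only assumption on the distances is the triangle inequality.

Combined with a constant-factor algorithm for the asymmetric TSP [19], this gives a $(1,O(1))$ bi-approximation in the sense of [8]. It also gives a constant-factor approximation for the PSP, for both the total and the maximum length. We are not aware of an earlier constant factor for the asymmetric PSP with $k$ part of the input, or of an earlier additive guarantee of this kind for general $k$ in either model.

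### 1.2 Assignments

We first ignore connectivity. The total overlap of $k$ tours is a convex function of the number of times each arc is used. Minimizing it subject to degree constraints and a length budget is a linear program over fractional assignments.

**Paying for overlap with length.** Rounding this program creates new overlap, and we can afford none. We therefore raise the budget by $O(\tau)$ before solving it. If the dual price of length is high, the larger budget removes more overlap than the rounding creates. If the price is low, the triangle inequality forces the fractional solution to be almost uniform. In that case either it has no overlap, or every tour is short enough.

### 1.3 From Assignments to Tours

Patching the cycles of each assignment separately does not control overlap, because different assignments may be patched with the same arcs. There may also be almost no spare arcs nearby: $k$ disjoint assignments can use every arc inside a cluster of $k+1$ cities.

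**Sixteen tours at a time.** We contract constant-size segments of the given tour. We then show that *every* permutation of the segments, however many cycles it has, can be lifted to sixteen tours. These tours use a prescribed set of arcs evenly, apart from some near-diagonal cases that we handle separately. Connectivity comes from shifting some arcs by one segment. Evenness comes from an orthogonal array over $\mathbb F_4$.

Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 proves the reduction. Sections 5 and 6 apply it, and Section 7 lists open questions.

## 2 Related Work

Gao et al. [8] reduce diversity problems to budget-constrained optimization through farthest insertion. Hanaka et al. [11] use local search instead. Gálvez et al. [7] extend these frameworks to several NP-hard problems. For tours, they obtain a $\max\{\frac12,\frac{k-1}{k+1}\}$ fraction of the optimal diversity in time $O^*(k^42^n)$. Lo et al. [16] analyze sampling methods for the max-min version, which we do not treat. Expressing overlap as a convex cost is a known device; see [12].

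**Disjoint tours.** For two tours in a symmetric metric, Ageev and Pyatkin [1] give a 2-approximation, which is much better than our constant; see also [6]. Glebov and Toktokhoeva [10] treat the asymmetric *maximization* problem. De Berg, López Martínez and Spieksma [4] compare the length of two disjoint tours with that of one optimal tour. Chan et al. [22] find cheap regular subgraphs of high connectivity in symmetric metrics, but these need not decompose into tours.

**Tools.** Turning assignments into tours goes back to Gilmore and Gomory [9]. Our lifting step is related to Hilton's amalgamations [13] and to Hamilton decompositions of lexicographic products [17]. The rounding uses the gasoline argument of Berger et al. [3]. We also need rainbow matchings, for which stronger existence results are known [14]. We prove a simple algorithmic version.

## 3 Problem Statement

**Definition 1 (Instance).** An instance is a set $V$ of $n\ge3$ vertices with rational distances $w(u,v)\ge0$ satisfying $w(v,v)=0$ and $w(u,v)\le w(u,z)+w(z,v)$.

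- In the *directed model*, a tour is the arc set of a directed Hamiltonian cycle, and we put $\nu=1$.
- In the *undirected model*, $w$ is symmetric, a tour is the edge set of a Hamiltonian cycle, and we put $\nu=2$.

A *link* is an arc or an edge, according to the model. The length of a shortest tour is $\mathrm{OPT}$.

**Definition 2 (Diversity and Overlap).** A *family* is a list of tours $T_1,\dots,T_k$. As in [7], repetitions are allowed. Its *diversity* is $\sum_{i<j}|T_i\triangle T_j|$ and its *overlap* is $\sum_{i<j}|T_i\cap T_j|$. The *load* of a link is the number of tours that contain it.

The diversity equals $nk(k-1)$ minus twice the overlap. The overlap equals $\sum_e\binom{\mathrm{load}(e)}2$.

**Definition 3 (Bi-approximation [8]).** Given $k$ and $c\ge1$, a $(1,\beta)$ bi-approximation returns $k$ tours of length at most $\beta c\,\mathrm{OPT}$ each. They must be at least as diverse as any $k$ tours of length at most $c\,\mathrm{OPT}$ each.

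**Definition 4 (PSP).** Given $k$ such that $k$ pairwise link-disjoint tours exist, find such tours of minimum total length. This minimum is denoted by $\mathrm{OPT}_k$.

Polynomial time always means polynomial in the input size and $k$. Without a length constraint, classical decompositions solve the diversity problem.

**Proposition 5.** *For $n\ge7$ and every $k$, a family of maximum diversity among all families of $k$ tours can be constructed in polynomial time.*

*Proof.* By convexity, it suffices that any two links differ in load by at most one. The explicit constructions of Walecki [2] and Tillson [20] partition all links into tours in the directed model, and in the undirected model for odd $n$. In these cases we repeat the tours cyclically.

For even $n$, Walecki's construction partitions the edges into tours and one perfect matching. Take two copies, relabeled so that their two matchings together form a tour $T$. Cyclically repeat the following list: the tours of the first copy, then $T$, then the tours of the second copy. ∎

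## 4 The Reduction: From One Tour to Many

**Theorem 6 (Main Theorem).** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following property. Given an instance in either model, an integer $k\ge1$, a bound $L\ge0$ and a tour of length $\tau$, the algorithm returns $k$ tours such that:*

1. *their diversity is at least that of every family of $k$ tours of average length at most $L$;*
2. *each has length at most $28L+C\tau$;*
3. *if $\nu k\le n/2$, each has length at most $L+C\tau$.*

All distances are at most $\tau$. If $n$ is below an absolute constant, every tour therefore has length $O(\tau)$, and we can search all $k^{O(1)}$ multisets of tours. So we assume that $n$ is sufficiently large. Replacing $L$ by $\max\{L,\tau\}$, we also assume $L\ge\tau$.

Let $\mathrm{ov}^*$ be the least overlap of a family of average length at most $L$. Number the vertices modulo $n$ along the given tour, and put
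$$\kappa=\nu k,\qquad \rho=\kappa/n,\qquad \Lambda=L+C_0\tau .$$
The constant $C_0$ is chosen in Section 4.6. **No constant hidden by $O(\cdot)$ in this section depends on $C_0$.**

### 4.1 The Assignment Relaxation

A square matrix is *$d$-regular* if it is nonnegative and all its row and column sums equal $d$. Let $\psi:[0,\infty)\to\mathbb R$ interpolate $\binom t2$ linearly between the integers. This function is convex and nondecreasing, and it vanishes on $[0,1]$. For a matrix $x$, write $\Psi(x)=\sum\psi(x_{uv})$ and $w(x)=\sum w(u,v)x_{uv}$.

By linear programming, compute an optimal solution $x$ of
$$\min\{\Psi(x):\ x\in\mathbb R^{V\times V}\text{ is }\kappa\text{-regular},\ w(x)\le\kappa\Lambda\}.$$
Let $X$ be the load matrix of a family that attains $\mathrm{ov}^*$; it is symmetric in the undirected model. Then $X$ is $\kappa$-regular, $w(X)\le\kappa L$ and $\Psi(X)=\nu\,\mathrm{ov}^*$. Put $h_u=\max_v x_{uv}$.

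**Lemma 7 (Three Cases).** *One of the following holds, and we can identify one that does in polynomial time.*

- ***Disjoint case:*** *$\rho\le0.52$ and all entries of $x$ are at most $1$.*
- ***Slack case:*** *for some $\theta\ge\max\{1,\rho/4\}$,*
$$\Psi(x)\le\nu\,\mathrm{ov}^*-C_0\kappa\theta,\qquad \max_u h_u\le6\theta,\qquad \sum_{u:\,h_u>1}h_u^2\le20\kappa\theta .$$
- ***Dense case:*** *$\rho>0.52$ and every tour has length at most $28\Lambda$.*

*Proof.* Linear programming duality gives $\lambda\ge0$ and numbers $\xi_u,\eta_v$ such that $\lambda(w(x)-\kappa\Lambda)=0$ and
$$g_{uv}:=\xi_u+\eta_v-\lambda w(u,v)\in\partial\psi(x_{uv})\quad\text{for all }u,v.\tag{1}$$
Here $\partial\psi(t)=[\lceil t\rceil-1,\lfloor t\rfloor]$ for $t>0$, and $\partial\psi(0)=(-\infty,0]$. Set $\theta=\lambda\tau$. Since $X$ and $x$ have the same row and column sums,
$$\Psi(X)-\Psi(x)\ge\sum_{u,v}g_{uv}(X_{uv}-x_{uv})=\lambda(w(x)-w(X))\ge C_0\kappa\theta.\tag{2}$$

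Let $\delta_v=\eta_v-\eta_{v+1}+\lambda w(v,v+1)$. Then $\sum_v\delta_v=\theta$, and the triangle inequality gives
$$g_{u,v+1}\ge g_{uv}-\delta_v.\tag{3}$$

*We may assume that every $\delta_v\ge0$.* Keeping $\lambda$ fixed, choose $(\xi,\eta)$ subject to (1) so as to minimize $\sum\delta_v^2$. The minimum exists because the attainable vectors $\delta$ form a polyhedron. Suppose that some $\delta_v$ is negative. As $\sum\delta_v\ge0$, we can choose $v$ with $\delta_v<0$ and $\delta_v<\delta_{v+1}$.

By (3), $g_{u,v+1}>g_{uv}$ for every $u$, and hence $x_{u,v+1}\ge x_{uv}$. The two columns have equal sums, so they are equal. Lowering $\eta_{v+1}$ slightly therefore preserves (1). It also moves $\delta_v$ and $\delta_{v+1}$ toward each other, which contradicts minimality.

It now follows from (3) that the entries in any row of $g$ differ by at most $\theta$. Every row of $x$ has mean $\rho$, so (1) gives
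$$|x_{uv}-\rho|\le\theta+1,\qquad\text{and}\qquad \lfloor\rho\rfloor\le x_{uv}\le\lceil\rho\rceil\ \text{ if }\theta<1.\tag{4}$$
The second statement holds because two entries strictly on opposite sides of an integer have subgradients that differ by at least one.

*Suppose that $\theta\ge\max\{1,\rho/4\}$.* The first two inequalities of the slack case follow from (2) and (4). For the third, let $G(g)=\max_{t\ge0}(gt-\psi(t))$. This function is nonnegative and nondecreasing, and $G(j)=\binom{j+1}2$ for integers $j\ge0$. By (1) and (3),
$$G(g_{u,v+1})\ge g_{u,v+1}x_{uv}-\psi(x_{uv})\ge G(g_{uv})-\delta_vx_{uv}.$$
Consequently $\max_vG(g_{uv})\le\min_vG(g_{uv})+\sum_v\delta_vx_{uv}$. The minimum is at most $G(\lfloor\rho\rfloor)\le\rho^2$. If $h_u>1$, the maximum is at least $\binom{\lceil h_u\rceil}2\ge h_u^2/4$. Summing over $u$ gives
$$\tfrac14\sum_{u:\,h_u>1}h_u^2\le n\rho^2+\kappa\theta\le5\kappa\theta .$$

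*Suppose that $\theta<\max\{1,\rho/4\}$.* If $\rho\le0.52$, then (4) gives the disjoint case. Otherwise let $S=\sum_{u,v}w(u,v)$. Averaging the triangle inequality over the middle vertex shows that every tour has length at most $2S/n$.

If $\rho\ge1$, then (4) gives $x_{uv}\ge\rho/2$ for all $u,v$, so $2S/n\le4\Lambda$.

If $0.52<\rho<1$, all entries of $x$ are at most one. Every entry of the matrix square then satisfies
$$(x^2)_{uv}\ge\sum_z(x_{uz}+x_{zv}-1)=2\kappa-n.$$
Also $w(x^2)\le2\kappa\,w(x)$ by the triangle inequality. Hence $2S/n\le\frac{4\rho^2}{2\rho-1}\Lambda\le28\Lambda$. ∎

In the dense case, Proposition 5 proves the theorem. From now on we are in the disjoint case or the slack case.

### 4.2 Contracting the Given Tour

Put
$$b=16\nu,\qquad K=\lceil k/16\rceil=\lceil\kappa/b\rceil,\qquad N=\lfloor(n-70000)/b\rfloor .$$
Cut the first $Nb$ vertices of the given tour into *segments* $S_0,\dots,S_{N-1}$ of $b$ consecutive vertices, indexed modulo $N$. Let $V'$ be their union. The remaining vertices form the set $W$ of *spare* vertices, so $70000\le|W|<70000+b$. Since $n$ is large, $\rho\le0.52$ implies $K\le0.53N$.

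Let $\ell_A$ be the length of the given tour from the first vertex of $S_A$ to the first vertex of $S_{A+1}$. Thus $\sum_A\ell_A=\tau$. A *cell* is an ordered pair $(A,B)$ of segment indices. Its cost is
$$\hat w(A,B)=\min\{w(u,v):u\in S_{A+1},\ v\in S_{B-1}\}\le\tau .$$
Because of the offsets in this definition, the following two bounds need only forward moves along the given tour:
$$w(u,v)\le\hat w(A,B)+\ell_A+\ell_{A+1}+\ell_{B-1}+\ell_B+\ell_{B+1}\quad\text{for }u\in S_A,\ v\in S_B\cup S_{B+1},\tag{5}$$
$$\hat w(A,B)\le\sum_{A<i<B}\ell_i\quad\text{for integers }B\ge A+2.\tag{6}$$

We call the cells $(A,A)$ and $(A,A-1)$ *near*. They will not lift evenly, so we need to move mass away from them. The next lemma restores regularity afterwards, without increasing $\Psi$. Inequalities between matrices are entrywise.

**Lemma 8 (Completion).** *Let $K\le0.53N$ and $D\ge1$. Let $z\ge0$ be an $N\times N$ matrix with row sums $K-r_A$ and column sums $K-s_A$. Suppose that $0\le r_A,s_A\le D$, and that $|\sum_{A=0}^{j}(r_A-s_A)|\le DK$ for all $j<N$. Then we can compute a $K$-regular matrix $y$ such that $y\le\max\{z,1\}$, $y\le z$ on near cells, and $\hat w(y)\le\hat w(z)+O(DK\tau)$.*

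*Proof.* Let $a=100D$. If $K\le a$, let $y$ be the indicator of the cells with $B-A\in\{2,\dots,K+1\}$ modulo $N$. By (6), its cost is at most $K^2\tau\le aK\tau$.

Otherwise let $z'=(1-a/K)z$. Its row and column sums fall short of $K$ by amounts $r'_A,s'_A\in[a,1.01a]$. Extend these amounts periodically to all integers. Define $P_j$ and $Q_j$ for $j\in\mathbb Z$ by
$$P_0=Q_0=0,\qquad P_{j+1}-P_j=r'_j,\qquad Q_{j+1}-Q_j=s'_j .$$
Then $P_N=Q_N$ and $|P_j-Q_j|\le0.01aK$. For integers $A,B$, set
$$E(A,B)=\frac{\operatorname{area}\{(p,q)\in[P_A,P_{A+1})\times[Q_B,Q_{B+1}):\ 0.1aK\le q-p\le1.6aK\}}{1.5aK}.$$
This array has row sums $r'_A$ and column sums $s'_B$. Its entries are at most $(1.01a)^2/(1.5aK)\le a/K$. It is unchanged when $N$ is added to both indices.

Every point counted in $E(A,B)$ satisfies
$$Q_{A+2}\le Q_A+0.09aK\le q<Q_{A+1}+1.61aK\le Q_{A+N-1},$$
because $100<K\le0.53N$. Hence $E(A,B)>0$ implies $A+2\le B\le A+N-2$. So $E$ defines an $N\times N$ matrix with the same entries and sums, and this matrix vanishes on near cells.

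Fix $i$. Points counted in entries with $A<i<B$ have $P_i-1.61aK\le p<P_i$, so these entries sum to at most $1.61aK$. By (6), $\hat w(E)\le1.61aK\tau$. The matrix $y=z'+E$ has all the stated properties. ∎

**Lemma 9 (Contraction).** *We can compute a $K$-regular $N\times N$ matrix $y$ with $\hat w(y)\le K\Lambda/b+O(K\tau)$ and the following further properties.*

- *In the disjoint case, $y\le1$ and $y$ vanishes on near cells.*
- *In the slack case, all entries of $y$ are $O(\theta)$, and*
$$\Psi(y)\le\Psi(x)/b^2+O(\kappa\theta),\qquad\sum_{(A,B)\text{ near}}\lceil y(A,B)\rceil^2=O(\kappa\theta).$$

*Proof.* Let $z(A,B)$ be the average of $x$ over $S_{A+1}\times S_{B-1}$. By convexity, $\Psi(z)\le\Psi(x)/b^2$. Also $\hat w(z)\le w(x)/b^2\le K\Lambda/b$.

Since the spare vertices were omitted, the row and column sums of $z$ are $\kappa/b-p_A$ and $\kappa/b-q_A$, where
$$0\le p_A,q_A\le|W|\max_uh_u,\qquad \sum_Ap_A=\sum_Aq_A=O(K).$$

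In the disjoint case, put $\tilde z=z$. In the slack case, put $\tilde z=z+e$, where $e(A,B)=p_Aq_B/\sum_ip_i$, or $e=0$ if this sum is zero. The matrix $e$ has total mass $O(K)$ and entries $O(\theta)$. Adding it makes the matrix $(\kappa/b)$-regular. It raises the cost by $O(K\tau)$ and raises $\Psi$ by $O(K\theta)$.

In the slack case, a cell with $\tilde z>2$ has $\max\{z,e\}>1$. Moreover, $z(A,B)\le\max_{u\in S_{A+1}}h_u$. Lemma 7 therefore gives
$$\sum_{\text{near},\ \tilde z>2}\tilde z(A,B)^2\le8\sum_{u:\,h_u>1}h_u^2+4\sum_{A,B}e(A,B)^2=O(\kappa\theta).\tag{7}$$

If $\rho\le0.52$, set to zero all near entries of $\tilde z$ that are at most $2$. This adds at most $4$ to each row or column deficit. The changes to the prefix sums in Lemma 8 telescope, and are at most $2$. So in both cases that lemma applies with $D=O(1)$. Its output has the required properties, by (7) and the identity $\psi(\max\{t,1\})=\psi(t)$.

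If $\rho>0.52$, we are in the slack case and $N=O(K)$. Obtain $y$ by adding $(K-\kappa/b)/N$ to every entry of $\tilde z$. The added mass is at most $N$, so the bounds on the cost and on $\Psi$ persist. The near cells not covered by (7) contribute $O(N)$ to the last sum of the lemma. ∎

### 4.3 Rounding to Permutations

A *matching* of cells has at most one cell in each row and column. We identify it with its indicator matrix.

**Lemma 10 (Balanced Rounding).** *Let $y$ be $K$-regular with largest entry $H$. We can compute matchings $M_1,\dots,M_K$, each with at least $N-3$ cells and cost at most $\hat w(y)/K+4\tau$. Their sum $Y$ satisfies $Y\le\lceil y\rceil$ and $\Psi(Y)\le\Psi(y)+H$.*

*Proof.* **Integrality.** The $K$-regular matrices between $\lfloor y\rfloor$ and $\lceil y\rceil$ form an integral polytope. On this box, $\Psi$ is affine with coefficients in $[0,H]$. Add the constraint that the cost is at most $\hat w(y)$, and take a vertex $y^*$ that minimizes $\Psi$. If it is integral, set $Z=y^*$.

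Otherwise $y^*$ lies on an edge of the original polytope whose ends $Z',Z''$ have different costs. Their difference is an alternating $\pm1$ cycle. Write it as a cyclic sequence of moves, where move $j$ shifts one unit within a row from column $B_j$ to column $B_{j+1}$. Each move changes the cost by at most $\tau$ and changes $\Psi$ by at most $H$.

Choose $\gamma$ so that $\Psi-\gamma\hat w$ takes the same value at $Z'$ and $Z''$, and hence at $y^*$. The changes in this function over all moves sum to zero. Rotate the sequence so that all their prefix sums are nonpositive.

Now perform the moves continuously, one after another, starting from $Z'$. At some moment the cost equals $\hat w(y^*)$. At that moment $\Psi$ is at most $\Psi(y^*)$. Undo the unfinished move and call the result $Z$.

In either case $Z$ is integral and
$$Z\le\lceil y\rceil,\qquad\hat w(Z)\le\hat w(y)+\tau,\qquad\Psi(Z)\le\Psi(y)+H .$$
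It is $K$-regular, except that two columns may have sums $K+1$ and $K-1$. If so, temporarily move one unit between these columns, within a row. By König's theorem, the result splits into $K$ perfect matchings. Their average cost is at most $\mu:=\hat w(y)/K+2\tau$.

**Balancing.** We maintain a pool of matchings of average cost at most $\mu$. All are perfect, except possibly a designated one, $M$, with at least $N-1$ cells. If all cost at most $\mu$, we output them. Otherwise the pool contains another matching $F$ such that $\mu$ lies between $\hat w(M)$ and $\hat w(F)$.

The set $M\triangle F$ consists of alternating cycles and, if $M$ is not perfect, one path. We transform the pair $(M,F)$ into $(F,M)$ by exchanging one component at a time, *the path first*. We pass through the following intermediate states.

- On the path $f_1m_1f_2\cdots m_qf_{q+1}$, for $0\le j\le q$: the first matching holds $f_1,\dots,f_j,m_{j+1},\dots,m_q$, and the second holds $m_1,\dots,m_j,f_{j+2},\dots,f_{q+1}$.
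- On a cycle $m_1f_1\cdots m_qf_q$, for $1\le j<q$: the first holds $f_1,\dots,f_{j-1},m_{j+1},\dots,m_q$, and the second holds $m_1,\dots,m_j,f_{j+1},\dots,f_{q-1}$.

In every state, the two matchings sum to at most $M+F$. The first has at least $N-1$ cells, because it is perfect once the path has been exchanged. The second has at least $N-2$ cells, and its cost changes by at most $2\tau$ per step.

In some state, therefore, the second matching has cost in $[\mu,\mu+2\tau]$. Output it. In the pool, replace $M$ and $F$ by the first matching, which becomes the designated one. The average cost of the pool remains at most $\mu$.

At the end, delete one copy of the cell that received the temporary unit, if there is such a copy. The output then sums to at most $Z$. ∎

Apply Lemma 10 to the matrix of Lemma 9. Before completing the matchings, we spread out their missing rows and columns. Put
$$q=\lfloor K/(0.6N)\rfloor,\qquad s=\lceil10K/N\rceil .$$
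In the disjoint case, $q=0$ and $s\le6$. In the slack case, both are $O(\theta)$.

**Lemma 11 (Spreading).** *We can compute permutations $\sigma_1,\dots,\sigma_K$, each with at most three cells marked as* flagged, *such that:*

- *$\sigma_i$ has at most nine cells outside $M_i$;*
- *each row and column contains at most $s$ flagged cells, counted over all permutations;*
- *the sum $Y'$ of the unflagged cells satisfies $Y'\le\max\{Y,q+1\}$, $Y'\le Y$ on near cells, and $\Psi(Y')\le\Psi(Y)+6Kq$.*

*Proof.* Suppose that row $A$ is missed by more than $s$ matchings, and let $M_i$ be one of them. At least $0.4N-2$ cells of row $A$ are not near and are currently used at most $q$ times. At most three columns are missed by $M_i$. At most $3K/s\le0.3N$ rows are missed by $s$ or more matchings.

Hence one of these cells, $(A,B)$, shares its column with a cell $(A',B)\in M_i$ whose row is missed by fewer than $s$ matchings. Replace $(A',B)$ by $(A,B)$. This raises $\Psi$ by at most $q$, and it does not push any row above the limit $s$. Repeat as long as possible. Each matching changes at most three times.

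Treat the columns in the same way; this does not affect which rows are missed. Finally, complete each matching arbitrarily to a permutation, and flag the cells added in this last step. ∎

### 4.4 Lifting a Permutation to Sixteen Tours

Split each segment $S_A$ into $4\nu$ *blocks* $(A,t)$, $t\in\mathbb Z_{4\nu}$, of four vertices each. Identify the vertices of every block with $\mathbb F_4$.

For $A,B\in\{0,\dots,N-1\}$, the cell $(A,B)$ generates $b$ *block arcs*. For each $t$, they lead from $(A,t)$ to the four blocks
$$(B,t+1),\qquad(B,t+2),\qquad(B+1,t+3),\qquad(B,t+\varepsilon),\tag{8}$$
where $\varepsilon=0$ if $A<B$, and $\varepsilon=4$ otherwise. A link *belongs* to a block arc, and to its cell, if it joins a vertex of the tail block to a vertex of the head block.

**Claim 12.** *A cell that is not near has exactly $16b$ links, and they belong to no other cell. Near cells in different rows have no link in common.*

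*Proof.* We show that a link between different segments belongs to at most one block arc of one cell. In the directed model, the difference of the two block indices modulo $4$ identifies the entry of (8), and hence the cell.

In the undirected model, the difference is taken modulo $8$, and it first identifies the direction. If it is $\pm1$, $\pm2$ or $\pm3$, only one direction occurs in (8). If it is $0$, the tail lies in the segment of smaller index. If it is $4$, the tail lies in the segment of larger index. Once the direction is known, the entry and the cell are determined as before.

Finally, a link inside $S_A$ can belong only to the near cells of row $A$. ∎

**Lemma 13 (Lifting).** *From any permutation $\sigma$ of the segments we can compute sixteen tours of $V'$, each of length at most $b\,\hat w(\sigma)+5b\tau$. Each tour consists of $b$ links from each cell of $\sigma$. For every cell of $\sigma$ that is not near, the sixteen tours together use each of its links exactly once.*

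*Proof.* Let $H_\sigma$ be the digraph of all block arcs generated by the cells of $\sigma$, with loops and parallel arcs allowed. Every block has outdegree four. A block of $S_B$ receives three arcs from the cell in column $B$ and one from the cell in column $B-1$. So every block also has indegree four.

The blocks $(B,t+1)$, $(B,t+2)$ and $(B+1,t+3)$ have a common in-neighbor, for all $B$ and $t$. Thus $H_\sigma$ is weakly connected, and it has an Euler tour. This Euler tour visits each block four times. Label those four visits with the four elements of $\mathbb F_4$.

Join each index $A$ to $\sigma(A)$ and $\sigma(A)+1$, ignoring loops. The resulting graph has maximum degree at most four, so we can greedily color it with five colors. Take as colors five pairwise linearly independent linear forms $\mathbb F_4^2\to\mathbb F_4$. Let $\varphi_A$ be the form assigned to $A$.

For $p\in\mathbb F_4^2$, define $T_p$ by following the Euler tour. At a visit with label $f$ to a block of $S_A$, go to the vertex $f+\varphi_A(p)$ of that block. Each vertex of $V'$ is visited exactly once, so $T_p$ is a tour. Its length is bounded by summing (5).

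Consider a block arc between different segments $S_A$ and $S_{A'}$. The map $p\mapsto(\varphi_A(p),\varphi_{A'}(p))$ is a bijection of $\mathbb F_4^2$. At this step of the Euler tour, the sixteen tours therefore use the sixteen links of the block arc once each. Claim 12 completes the proof. ∎

Lift $\sigma_1,\dots,\sigma_K$, and keep any $k$ of the $16K$ resulting tours. By Lemmas 9–11 and 13, each has length at most $\Lambda+O(\tau)$.

Call an occurrence of a link in a tour *flagged* if it comes from a flagged cell. Each tour has at most $3b$ flagged occurrences. A vertex of $S_A$ meets at most $48s$ of them over all tours, since they come from row $A$, column $A$ or column $A-1$.

### 4.5 Rainbow Matchings

It remains to insert the spare vertices. In the disjoint case, each of them must be given different neighbors in different tours.

**Lemma 14.** *Consider at most $k$ pairwise edge-disjoint matchings in a simple graph, each with at least $1.85k+3$ edges. In polynomial time we can choose one edge from each so that the chosen edges form a matching.*

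*Proof.* Regard the given matchings as colors. Let $R$ be a matching whose edges have distinct colors, and suppose that color $c$ is missing from it. We show how to enlarge $R$.

Call a vertex *free* if $R$ does not cover it, and call an edge free if both its ends are. A color *flanks* $e\in R$ if it joins both ends of $e$ to free vertices.

Suppose that a color has at most one free edge. Then at least $1.85k+2$ of its edges meet the $2|R|$ covered vertices. At least $2(1.85k+2)-2|R|$ of them have exactly one covered end. The color therefore flanks at least $2(1.85k+2)-3|R|\ge0.7k+4$ edges of $R$. In particular, it fails to flank at most $0.3k$ of them.

If $c$ has a free edge, add it to $R$. Otherwise let $F$ be the set of edges flanked by $c$, so that $|F|\ge0.7k+4$. For $e=u_ev_e\in F$, let $d(e)$ be its color, and let $u_ez_e$ be the edge of color $c$ at $u_e$. If some $d(e)$ has two free edges, one of them avoids $z_e$. We then replace $e$ by that edge and $u_ez_e$.

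In the remaining case, we seek distinct $e,e'\in F$ such that:

1. $d(e)$ flanks $e'$, and $d(e')$ flanks $e$;
2. $v_ez_e$ is not an edge of color $d(e')$;
3. no edge of color $d(e)$ joins $z_e$ to an end of $e'$.

The first condition excludes at most $0.6k|F|$ ordered pairs. Each of the others excludes at most $|F|$. Since $0.6k+2<|F|-1$, a suitable pair exists.

Remove $e$ and $e'$ from $R$. Add $u_ez_e$ and the edge $v_ez'$ of color $d(e')$. Add also one of the two edges of color $d(e)$ at the ends of $e'$, choosing one that avoids $z'$. The result is a larger matching with distinct colors. ∎

### 4.6 Proof of Theorem 6

We insert the spare vertices one at a time. Each is inserted into each tour by subdividing a link with both ends in $V'$. This adds at most $2|W|\tau=O(\tau)$ to the length of a tour. The final lengths are thus at most $L+C_0\tau+O(\tau)$, which gives the length bounds. It remains to choose the subdivided links so that the overlap is at most $\mathrm{ov}^*$.

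**Disjoint case.** Here $Y'\le1$, and $Y'$ vanishes on near cells. By Claim 12 and Lemma 13, no link has two unflagged occurrences.

Say that two flagged occurrences conflict if they lie in the same tour or share a vertex. Each conflicts with at most $3b+96s<700$ others. Greedy coloring gives $700$ conflict-free classes, each of size at most $k$. Split each class into $100$ groups of size at most $\lceil k/100\rceil$. Assign each group to its own spare vertex, and give the other spare vertices empty groups.

To insert a spare vertex $\omega$, first subdivide the occurrences in its group. Every other tour has $n-O(1)$ unflagged links inside $V'$ that have not yet been subdivided. In the directed model, these links form a matching between two copies of $V'$, one for tails and one for heads. In the undirected model, they contain a matching of size $n/2-O(1)$.

From each of these matchings, delete the at most $2\lceil k/100\rceil$ edges that meet a link of the group. Since $k\le0.52n/\nu$ and $n$ is large, the number of remaining edges is at least
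$$n/\nu-0.02k-O(1)\ge1.85k+3 .$$
Lemma 14 selects one link from each of these tours, and we subdivide it by $\omega$. The selected links and the group together form a matching, so no link at $\omega$ is used twice.

Once all spare vertices are inserted, every flagged occurrence has disappeared. The tours are pairwise disjoint, and their overlap is zero.

**Slack case.** Insert $\omega$ into the tours one after another. Each time, choose a link inside $V'$ whose ends are each adjacent to $\omega$ in at most $5k/n$ earlier tours. At most $0.4n$ vertices violate this condition, and they meet at most $0.8n$ links of the tour. So a suitable link exists. Every link at a spare vertex ends with load at most $1+5k/n=O(\theta)$.

We count the pairs of occurrences of the same link. By Claim 12 and Lemma 13, the number of pairs of unflagged occurrences inside $V'$ is at most
$$16b\,\Psi(Y')+(16b)^2\sum_A\bigl(Y'(A,A)+Y'(A,A-1)\bigr)^2 .$$
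By Lemmas 9–11 and the identity $16b=b^2/\nu$, this is at most $\Psi(x)/\nu+O(\kappa\theta)$.

Every other pair includes an occurrence that is flagged or incident with a spare vertex. There are $O(k)$ such occurrences. Every link has total load $O(\theta)$, because $s$ and all entries of $Y'$ are $O(\theta)$. These pairs therefore number $O(k\theta)$.

Hence there is an absolute constant $C_1$, independent of $C_0$, such that the overlap is at most
$$\frac{\Psi(x)}{\nu}+C_1\kappa\theta\ \le\ \mathrm{ov}^*-\Bigl(\frac{C_0}{\nu}-C_1\Bigr)\kappa\theta ,$$
where the inequality is Lemma 7. Choosing $C_0=2C_1$ makes the overlap at most $\mathrm{ov}^*$. All steps are deterministic and take polynomial time. ∎

**Remark.** Some additive multiple of $\tau$ is unavoidable, even when $L\ge\mathrm{OPT}$. If $C$ could be made arbitrarily small, the case $k=1$ would give an approximation scheme for the metric TSP. No such scheme exists unless $\mathrm P=\mathrm{NP}$ [18].

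## 5 Application 1: Diverse Approximate Tours

Let $\alpha$ be the ratio of a deterministic polynomial-time algorithm for finding one tour. We may take $\alpha=3/2$ for symmetric distances [5], and $\alpha=O(1)$ for asymmetric distances [19, 21].

**Theorem 15.** *Under the triangle inequality, in both models and for all $k$ and $c\ge1$, diverse $c$-approximate tours admit a polynomial-time $(1,\beta)$ bi-approximation with $\beta=\alpha(28+C/c)=O(1)$. If $\nu k\le n/2$, one can take $\beta=\alpha(1+C/c)$.*

*Proof.* Compute a tour of length $\tau\le\alpha\,\mathrm{OPT}$, and apply Theorem 6 with $L=c\tau$. Every family of $c$-approximate tours has average length at most $c\,\mathrm{OPT}\le L$. ∎

Thus, for $\nu k\le n/2$, the factor $\beta$ tends to the ratio for a single tour as $c$ grows.

## 6 Application 2: The Peripatetic Salesman Problem

**Theorem 16.** *Assume the triangle inequality, in either model, and suppose that $k$ pairwise disjoint tours exist. In polynomial time we can find $k$ pairwise disjoint tours, each of length $O(\mathrm{OPT}_k/k)$. If $\nu k\le n/2$, each has length at most $\mathrm{OPT}_k/k+O(\mathrm{OPT})$.*

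*Proof.* Compute a tour of length $\tau=O(\mathrm{OPT})$. Run Theorem 6 with $L=\tau,2\tau,\dots,n\tau$, and return the first output whose tours are disjoint. The output is disjoint whenever $L\ge\mathrm{OPT}_k/k$, and $\mathrm{OPT}_k/k\le n\tau$. So we stop with $L\le\mathrm{OPT}_k/k+\tau$. Both bounds follow, since $\mathrm{OPT}\le\mathrm{OPT}_k/k$. ∎

The bound holds for each tour, so it also gives a constant-factor approximation for minimizing the longest of $k$ disjoint tours.

For $\nu k\le n/2$, the ratio tends to one whenever $\mathrm{OPT}_k/k$ is much larger than $\mathrm{OPT}$. For example, a cubical grid of fixed dimension $d$ has $\mathrm{OPT}=O(n)$. Any $k$ distinct neighbors of a grid point have average distance $\Omega(k^{1/d})$ from it. The ratio on such grids is therefore $1+O(k^{-1/d})$.

The proof also bounds the cost of connectivity. Let $F_k$ be the least weight of a simple spanning subgraph with all in- and outdegrees $k$ in the directed model, or all degrees $2k$ in the undirected model.

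**Corollary 17.** *Under the hypotheses of Theorem 16, if $\nu k\le n/2$, then*
$$\max\{F_k,\ k\,\mathrm{OPT}\}\le\mathrm{OPT}_k\le F_k+O(k\,\mathrm{OPT}).$$

*Proof.* The lower bound is immediate, and so is the upper bound for bounded $n$. For large $n$, the proof of Theorem 6 uses the competing family only through the matrix $X$. Let $X$ instead be the adjacency matrix of a subgraph that attains $F_k$. Then take $L=F_k/k$, $\tau=\mathrm{OPT}$ and $\mathrm{ov}^*=0$. ∎

## 7 Conclusion

Under the triangle inequality, tours of optimal diversity can be found at a constant-factor loss in length, with or without symmetry. For $\nu k\le n/2$, the loss against a given length bound is additive. Three questions remain.

- How small can $C$ be? We made no attempt to optimize it, and the value from our proof is far too large for practical use.
- Does the bound $L+O(\tau)$ hold for every $k$? Only the dense case of Lemma 7 is missing. It would require Hamilton decompositions whose tours have nearly equal lengths.
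- Can optimal diversity be attained for Max-TSP with arbitrary nonnegative weights, at a constant-factor loss in the weight of each tour? Max-TSP is also raised in [8], and our use of the triangle inequality does not extend to it.
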